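# Rigidity of Thresholds in Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous threshold expectile regression is fitted at many levels in order to learn how a change point varies across the response distribution. We show that, for a continuous response, it cannot vary: if the model holds on an interval of levels, each threshold is the same at all of them. This follows from a theorem on the kinks of arbitrary conditional expectile curves, which assumes only a finite mean. When atoms are allowed, we characterize all possible threshold paths. In particular, under no distribution can a concave kink move above the mean, or a convex kink below it. If the model holds up to an error $\varepsilon$ on a grid of mesh $\delta$, the thresholds differ by $O(\delta+\sqrt\varepsilon)$, and this order is sharp. We then give an estimator of the common thresholds that attains the semiparametric efficiency bound, and whose fitted curves do not cross with probability tending to one. Two published analyses are re-examined.

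*Keywords:* Expectile regression, Threshold, Model compatibility, Non-crossing curves, Semiparametric efficiency

## 1. Introduction

Expectile regression (Newey and Powell, 1987) describes a conditional distribution by a family of curves indexed by a level $\tau\in(0,1)$. It is often used in place of quantile regression because its loss function is differentiable. Models developed for quantiles are therefore regularly transferred to expectiles, with every parameter allowed to depend on $\tau$.

One such model is the bent line, studied for the mean by Feder (1975) and Hansen (2017), and for quantiles by Li et al. (2011) and Zhong et al. (2022). Zhang and Li (2017) introduced its expectile version and developed estimation and testing at one level. Their applications, however, compare levels. They report that short boys appear to stop growing later than tall boys, and they ask why pitchers' salaries begin to fall at the same seniority at every salary level. They leave open comparisons across levels, non-crossing estimation and multiple thresholds. In the quantile literature, a common threshold is an additional hypothesis, to be imposed or tested (Yu, 2013; Zhang et al., 2017; Su and Xu, 2019; Wan, 2020). To our knowledge, it has not been determined which level-dependent thresholds can belong to a distribution at all.

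This article answers that question for expectiles and makes three contributions. First, we prove that the kinks of expectile curves can move with the level only along atoms of the response, and we find exactly which threshold paths are possible. For a continuous response, only constant paths are possible. Second, we prove a sharp quantitative version for approximate models and finite grids of levels. Third, we estimate any fixed number of common thresholds efficiently, with asymptotically non-crossing curves.

Several tools are borrowed. The derivative of an expectile in its level, and the recovery of a distribution from its expectiles, go back to Newey and Powell (1987). Holzmann and Klar (2016) clarified the role of atoms, and Lemma A.1(ii) is a form of the dual representation of expectiles (Bellini et al., 2014). Our first proof combines a difference version of Hadamard's compatibility condition with a decomposition of the kind used by Saks (1937, Chapter IX). The estimator uses a growing set of moment conditions (Chamberlain, 1987) with regularized weights (Carrasco and Florens, 2000). Chen et al. (2017) pool levels for near-efficiency in linear quantile regression.

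Section 2 states the results, Section 3 gives examples and applications, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Model

We index levels by $\lambda=2\tau-1\in(-1,1)$, so that $\lambda=0$ gives the mean. Put $r_\lambda(u)=u+\lambda|u|$. The expectile $e(\lambda)$ of an integrable variable $Y$ is the unique root of $\mathrm E\,r_\lambda(Y-e)=0$, that is,
$$e=\mathrm EY+\lambda\,\mathrm E|Y-e|. \tag{1}$$

Let $W=(X,Z)$, where $X$ is scalar and, given $Z$, has a density on $(a,b)$ that is positive there. Write $e(\lambda,W)$ for the conditional expectile of $Y$. The continuous threshold model holds on an interval $J$ of levels if, for each $\lambda\in J$, almost surely
$$e(\lambda,W)=\beta_0(\lambda)+\beta_1(\lambda)X+\sum_{j=1}^k\beta_{j+1}(\lambda)\{X-t_j(\lambda)\}_++\gamma(\lambda)^\top Z. \tag{2}$$
Here $a<t_1(\lambda)<\dots<t_k(\lambda)<b$, and $\beta_{j+1}(\lambda)\ne0$ so that the thresholds are identified. No continuity or measurability in $\lambda$ is assumed. The model of Zhang and Li (2017) has $k=1$.

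### 2.2. Structural change across expectiles

We start without a regression model. Let $D\subset\mathbb R$, let $(P_x)_{x\in D}$ be any family of laws with finite means, and let $e(\lambda,x)$ be their expectiles. Limits in $x$ are taken along $D$, at points that $D$ approaches from both sides.

The curve $e(\lambda,\cdot)$ has a *jump* at $x$ if its one-sided limits there are finite and unequal. It has a *kink of size* $\kappa\neq0$ if its one-sided derivatives are finite and the right one minus the left one equals $\kappa$.

**Theorem 2.1.** *There is a Lebesgue null set $N$ with the following property. If $x\in D\setminus N$ and some curve $e(\lambda,\cdot)$ has a kink of size $\kappa$ at $x$, then*
$$\lambda\kappa>0\qquad\text{and}\qquad P_x\big(\{e(\lambda,x)\}\big)>0 .$$
*Moreover, only countably many $x$ are jump points of some curve.*

The point is that one null set serves all levels. A kink that moves continuously with the level sweeps out an interval, so it cannot stay inside $N$.

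**Corollary 2.2.** *Suppose that (2) holds on an interval $J$. Each $\beta_{j+1}$, $j\geq 1$, has a constant sign $\sigma_j$.*

*(i) If the conditional law of $Y$ is almost surely atomless, then $t_1,\dots,t_k$ are constant on $J$.*

*(ii) For any conditional law, $t_j$ is constant on $\{\lambda\in J:\sigma_j\lambda\le0\}$.*

The intuition is that a moving threshold is a crease in the surface $e(\lambda,x)$. One crosses this crease by changing $\lambda$ with $x$ fixed. But the expectile function of a single law has corners only at atoms, and these corners are convex above the mean and concave below it.

Atoms do allow movement on the remaining half of the levels. The next theorem says exactly how much.

**Theorem 2.3.** *Let $J\subset(-1,1)$ be a compact interval with $0$ in its interior. Let $t_1<\dots<t_k$ be functions from $J$ to $(a,b)$, and let $\sigma_j\in\{-1,1\}$. Some conditional law satisfies (2) on $J$ with these thresholds and with $\operatorname{sgn}\beta_{j+1}=\sigma_j$ if and only if, for every $j$:*

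*(a) $t_j$ is constant on $\{\lambda\in J:\sigma_j\lambda\le0\}$;*

*(b) $t_j$ is absolutely continuous and $t_j'$ has bounded variation;*

*(c) the measure $t_j''$ satisfies $\displaystyle\int_J|\lambda|^{-1}\,|t_j''|(d\lambda)<\infty$.*

Condition (c) includes the requirement that $t_j''$ has no mass at zero.

### 2.3. Finitely many levels and approximate models

In practice a model is approximate and is fitted on a grid. Consider one threshold and laws $P_x$, $x\in[a,b]$, whose mean absolute deviations about the mean are at most $M$. Let $\Lambda\subset[-\lambda_*,\lambda_*]$, with $\lambda_*<1$, be a closed set whose gaps between $\min\Lambda$ and $\max\Lambda$ have length at most $\delta\ge0$.

Suppose that for each $\lambda\in\Lambda$ there is a bent line
$$\bar e(\lambda,x)=\beta_0(\lambda)+\beta_1(\lambda)x+\beta_2(\lambda)\{x-t(\lambda)\}_+$$
such that, for a fixed sign $\sigma$,
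$$\sup_x|e(\lambda,x)-\bar e(\lambda,x)|\le\varepsilon,\qquad \sigma\beta_2(\lambda)\ge M^{-1},\qquad t(\lambda)\in[a+M^{-1},\,b-M^{-1}]. \tag{3}$$

**Theorem 2.4.** *Assume that either (i) every $P_x$ has a density bounded by $M$, or (ii) $\sigma\lambda\le0$ on $\Lambda$. Then*
$$\sup_{\lambda,\lambda'\in\Lambda}|t(\lambda)-t(\lambda')|\le C(\delta+\sqrt\varepsilon),$$
*where $C$ depends only on $M$, $\lambda_*$ and $b-a$. Neither term can be improved in order, even when (i) and (ii) both hold.*

On a sufficiently fine grid, a threshold drift of size $\Delta$ therefore forces a specification error of order at least $\Delta^2$.

### 2.4. Estimation procedure

Let $(Y_i,W_i)$, $i\le n$, be an i.i.d. sample with a continuous response, and let $\mathbb P_n$ be its empirical measure. Suppose that (2) holds on an interval $J$ as in Theorem 2.3. By Corollary 2.2 there is one threshold vector $t$, so pooling levels requires no further modelling assumption.

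Write (2) as $\xi(\lambda)^\top V$, where $V=V(t)=(1,X,(X-t_1)_+,\dots,(X-t_k)_+,Z^\top)^\top$. Define
$$u_\lambda=Y-\xi(\lambda)^\top V,\qquad \omega_\lambda=1+\lambda\operatorname{sgn}u_\lambda,\qquad d_\lambda=-\big(\beta_{j+1}(\lambda)I(X>t_j)\big)_{j\le k}.$$

Fix an enumeration $(\lambda_l,B_l)_{l\geq1}$ of all pairs of a rational level in $J$ and a box with rational corners in the covariate space. Put
$$\pi_l=(\mathrm E\,\omega_{\lambda_l}VV^\top)^{-1}\mathrm E\{\omega_{\lambda_l}VI(W\in B_l)\},\qquad A_l=I(W\in B_l)-\pi_l^\top V,$$
$$G_l=A_l\,r_{\lambda_l}(u_{\lambda_l}),\qquad H_l=\mathrm E(A_l\,\omega_{\lambda_l}d_{\lambda_l}).$$
With $m=\lceil\log n\rceil$, let $G=(G_1,\dots,G_m)^\top$, let $H$ have rows $H_1^\top,\dots,H_m^\top$, and let $\Sigma=\mathrm E\,GG^\top+m^{-1}I_m$.

**Algorithm 1.**

1. Compute a pilot estimate $\hat t$, for instance by least squares.
2. At each $\lambda_l$, $l\le m$, fit the linear expectile regression on $V(\hat t)$. Form $\hat G$, $\hat H$ and $\hat\Sigma$ by substituting these estimates and replacing $\mathrm E$ by $\mathbb P_n$.
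3. Set $\tilde t=\hat t+(\hat H^\top\hat\Sigma^{-1}\hat H)^{-1}\hat H^\top\hat\Sigma^{-1}\,\mathbb P_n\hat G$.
4. For $\lambda\in J$, obtain $\tilde\xi(\lambda)$ by linear expectile regression on $V(\tilde t)$.

No density is estimated.

### 2.5. Asymptotic properties

**Theorem 2.5.** *Assume Conditions (A1)–(A4) of the Appendix. Then $\mathcal I=\lim_{m\to\infty}H^\top\Sigma^{-1}H$ exists and is positive definite, and the following hold.*

*(i) $\sqrt n(\tilde t-t)\to N(0,\mathcal I^{-1})$ in distribution, and $\hat H^\top\hat\Sigma^{-1}\hat H\to\mathcal I$ in probability.*

*(ii) The matrix $\mathcal I^{-1}$ is the semiparametric efficiency bound for $t$ in model (2) on $J$. That is, the limit law of every regular estimator is a convolution of $N(0,\mathcal I^{-1})$ with another law.*

*(iii) With probability tending to one, $\lambda\mapsto\tilde\xi(\lambda)^\top V(\tilde t)$ is strictly increasing on $J$ at every point of the support of $W$.*

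## 3. Examples and Applications

### 3.1. Examples

*Quantiles behave differently.* Let $Y=T-(X-T)_+$, with $T$ and $X$ independent and uniform on $(0,1)$. The conditional density is bounded, and the $\tau$-quantile $\tau-(x-\tau)_+$ has its threshold at $\tau$. This density is discontinuous, which matters. The proof of Theorem 2.1 uses only one-sided derivatives in the level, so it also rules out moving quantile thresholds when the conditional densities are continuous and positive.

*Leaving the mean.* Let a concave kink lie at $t(\lambda)=t_0+\{\max(-\lambda,0)\}^q$, with $q>0$. By Theorem 2.3 this path occurs for some law exactly when $q>2$. Every such law has atoms.

*Independent errors.* Suppose that $Y$ is a bent line plus an independent error with density $f$. Then $d_\lambda=d$ is free of $\lambda$. Let $d^\perp$ be its residual after projection on $V$. The projection formula in the proof of Theorem 2.5 gives $\mathcal I=i_J\,\mathrm E(d^\perp d^{\perp\top})$, where $i_J$ is the squared norm of the projection of $-f'/f$ on the closed span of $\{r_\lambda(u_\lambda):\lambda\in J\}$.

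As $J\uparrow(-1,1)$, these spans become dense among centred functions of the error, so $i_J$ increases to the Fisher information of $f$. For $t_4$ errors the variance factor $1/i_J$ approaches $7/5$, against $2$ for least squares.

### 3.2. Applications

#### 3.2.1. Fourth Dutch growth data

Zhang and Li (2017, Table 4 of the arXiv version) regress height on the square root of age. All fitted kinks are concave, and the estimated threshold falls from $4.255$ at $\tau=0.5$ to $4.133$ at $\tau=0.98$. By Corollary 2.2(ii), no distribution of heights, rounded or not, satisfies the model over this range with such a drift.

The incompatibility can also be seen directly. Lemma A.1 shows that $\lambda/\{e(\lambda)-e(0)\}$ is concave for every nondegenerate law. At $x=4.255$ the published coefficients give the following values.

| $\tau$ | 0.3 | 0.4 | 0.5 | 0.8 |
|---|---|---|---|---|
| fitted height (cm) | 179.963 | 181.502 | 182.979 | 186.609 |
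| $\lambda/\{e(\lambda)-e(0)\}$ | 0.1326 | 0.1354 | | 0.1653 |

The two chord slopes in $\lambda$ are $0.014$ and $0.037$. They increase, so these four heights are not the expectiles of any law, although they are correctly ordered.

This calculation is not a significance test, and short boys may well stop growing later. But that effect cannot be represented by a moving expectile threshold.

#### 3.2.2. Baseball pitcher salary

In the same article the fitted kinks for log salary are concave, and the threshold estimate is $2.296$ at all six levels from $0.5$ to $0.95$. If the model holds over these levels, Corollary 2.2(ii) forces the population thresholds to agree. The location of the threshold calls for an economic explanation, but its constancy over these levels follows from the model.

## 4. Concluding Remarks

For a continuous response, a threshold in expectile regression is a parameter of the whole conditional distribution. A test of equal thresholds across an interval of levels is therefore a specification test, since the model contains no alternative to equality.

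Inference at a single level is unaffected, and thresholds at finitely many levels may differ within the limit set by Theorem 2.4. Theorem 2.5 is asymptotic and takes $k$ as known. We have not studied the choice of $k$, or of the moment conditions, in small samples.

## Appendix

**Regularity Conditions.** These are used only for Theorem 2.5.

**(A1)** $W$ is bounded, $X$ has a bounded density, and $Z$ has a nonsingular covariance matrix.

**(A2)** The conditional density $f(y\mid w)$ is positive and three times continuously differentiable in $y$. The functions $f$, $1/f$ and these derivatives are bounded on bounded sets of $y$, uniformly in $w$.

**(A3)** $\mathrm E(|Y|^3\mid W=w)$ and $\int (f')^2/f\,dy$ are bounded in $w$.

**(A4)** $\hat t-t=O_P(n^{-1/2})$.

The components of $V$ and $d_0$ are linearly independent in $L^2$, because those of $V$ are independent and continuous in $x$, while those of $d_0$ jump at distinct points. The population least squares criterion thus grows quadratically at its unique minimizer. Least squares over a compact parameter set containing the truth therefore satisfies (A4) (van der Vaart, 1998, Corollary 5.53).

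Below, $C$ denotes a constant that may change from line to line.

**Lemma A.1.** *Let $P$ have finite mean $\mu$ and expectile function $e$. Put $U(y)=\int|z-y|P(dz)$ and $h(\lambda)=U(e(\lambda))$, so that $e=\mu+\lambda h$.*

*(i) We have $h(\lambda)\le U(\mu)/(1-|\lambda|)$. The function $e$ is locally Lipschitz, with one-sided derivatives*
$$e'_\pm(\lambda)=\frac{h(\lambda)}{1-\lambda U'_\pm(e(\lambda))}. \tag{4}$$

*(ii) We have $h(\lambda)=\max\alpha/(1-s\lambda)$, over a set of pairs $(\alpha,s)$ with $0\le\alpha\le U(\mu)$ and $|s|\le1$. Hence $h$ is convex, and $1/h$ is concave if $P$ is nondegenerate.*

*(iii) Conversely, let $g$ be positive and concave on $(-1,1)$, with $(1-|\lambda|)/g(\lambda)\to0$ as $|\lambda|\to1$. Then $\mu+\lambda/g(\lambda)$ is the expectile function of a law. Where $g$ is $C^2$, that law has density*
$$f(\mu+\lambda/g)=-\frac{g^3g''}{2(g-\lambda g')^3}. \tag{5}$$

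*Proof.* (i) The function $U$ is convex and 1-Lipschitz, so $h\le U(\mu)+|\lambda|h$. By (1),
$$e(\lambda')-e(\lambda)-\lambda'\{U(e(\lambda'))-U(e(\lambda))\}=(\lambda'-\lambda)h(\lambda).$$
Thus $e$ is nondecreasing and $|e(\lambda')-e(\lambda)|\le|\lambda'-\lambda|h(\lambda)/(1-|\lambda'|)$. Dividing by $\lambda'-\lambda$ and taking one-sided limits gives (4).

(ii) Let $\alpha+sy$ range over the supporting lines of $U(\mu+y)$. Clearly $|s|\le1$ and $\alpha\le U(\mu)$. Also $\alpha\ge0$, because $U(\mu+y)\ge|y|$. The equation $h=U(\mu+\lambda h)$ says that $h\ge\alpha+s\lambda h$ for every such line, with equality for one.

(iii) Take $\mu=0$. The right tangents of $g$ at rational points are positive on $(-1,1)$, so they can be written $(1-s\lambda)/\alpha$ with $|s|\le1$ and $0<\alpha\le1/g(0)$. Define
$$U(y)=\max\{|y|,\ \sup(\alpha+sy)\}.$$
This function is convex and 1-Lipschitz. It satisfies $U(\lambda/g)=1/g$ at rational $\lambda$, and hence at all $\lambda$.

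The nonnegative, nonincreasing function $U(y)-y$ takes the values $(1-\lambda)/g(\lambda)$, so it tends to zero as $y\to\infty$. Similarly $U(y)+y\to0$ as $y\to-\infty$. Therefore $F=(1+U'_+)/2$ is a distribution function, with
$$U(y)-y=2\int_y^\infty(1-F),\qquad U(y)+y=2\int_{-\infty}^yF.$$
So $F$ has mean zero and $U(y)=\int|z-y|\,dF(z)$, and $\lambda/g$ solves (1). Differentiating $U(\lambda/g)=1/g$ twice gives (5), where $g-\lambda g'\ge g(0)>0$. ∎

The construction in (iii) preserves measurability in a parameter, so it yields conditional laws.

**Proof of Theorem 2.1.** At a kink $(\lambda,x)$, let $A_\pm$ be the one-sided derivatives of $e$ in $x$, and $B_\pm$ those in $\lambda$. Thus $\kappa=A_+-A_-$. Since $U'_+(y)-U'_-(y)=2P_x(\{y\})$, formula (4) shows that $B_+-B_-$ is a nonnegative multiple of $\lambda P_x(\{e(\lambda,x)\})$. It therefore suffices to show that
$$S=\{(\lambda,x):\text{there is a kink at }(\lambda,x)\text{ and }\kappa(B_+-B_-)\le0\}$$
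has a null projection on the $x$-axis.

*Step 1: for each $\eta\in(0,1]$, $S$ is a countable union of graphs of $\eta$-Lipschitz functions of $\lambda$.* To each point of $S$ attach the following data:

- a rational $\epsilon\in(0,\eta|\kappa|/8]$;
- rationals $A^*_\pm$, $B^*_\pm$ and $r>0$ such that every one-sided difference quotient at the point, with increment at most $r$, is within $\epsilon$ of the corresponding starred number;
- a square of side $r$ with rational corners that contains the point.

This divides $S$ into countably many classes. Let $(\lambda,x)$ and $(\lambda+v,x+u)$ belong to one class, with $u>0$. Compute the increment of $e$ between them along the two routes around the rectangle they span. Each side of the rectangle ends at one of the two points. Hence, up to errors of at most $\epsilon(u+|v|)$, the increment equals both
$$A_+^*u+B^*_{-\operatorname{sgn}v}\,v\qquad\text{and}\qquad B^*_{\operatorname{sgn}v}\,v+A_-^*u .$$
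Subtract, and replace the starred numbers by the derivatives at $(\lambda,x)$. This gives
$$\big|\kappa u-(B_+-B_-)|v|\big|\le4\epsilon(u+|v|).$$
By the definition of $S$, the left side is at least $|\kappa|u$. So $u\le\eta(u+|v|)/2$, and therefore $u\le\eta|v|$.

*Step 2: each graph has a null projection.* Take a class for $\eta=1$, with domain $E$, and extend its function to a Lipschitz function $\phi$ on $\mathbb R$. By Step 1, for each integer $i\geq1$, $E$ is a countable union of sets on which $\phi$ is $(1/i)$-Lipschitz. Each of these sets has only countably many isolated points. At its other points, $|\phi'|\le1/i$ whenever $\phi'$ exists.

Thus $E$ lies in the union of $\{\phi'=0\}$ and a null set. A Lipschitz function maps both to null sets, so $\phi(E)$ is null. No measurability of $S$ was needed.

*Step 3: jumps.* Classify jump points in the same way, with a rational $\epsilon$ smaller than one sixth of the absolute jump. Choose rationals $c_-$, $c_+$ and $c$ that approximate $e$ within $\epsilon$, up to distance $r$, to the left of the point, to its right, and in the level direction, respectively.

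Suppose $(\lambda,x)$ and $(\lambda',x')$ share a class and $x<x'$. Then $e(\lambda,x')$ is within $\epsilon$ of both $c_+$ and $c$, while $e(\lambda',x)$ is within $\epsilon$ of both $c$ and $c_-$. The jump is then at most $6\epsilon$, a contradiction. So each class has a single value of $x$. ∎

**Lemma A.2.** *Under (2), for almost every $z$ there is a set $D$ of full Lebesgue measure in $(a,b)$ such that (2) holds at $(x,z)$ for all $x\in D$ and all $\lambda\in J$. The functions $t_j$ and $\beta_{j+1}$ are continuous.*

*Proof.* The graph of the map from $\lambda$ to the parameter vector is a subset of a Euclidean space, so it has a countable dense subset. Outside one null set, (2) holds at the corresponding levels. The left side is continuous in $\lambda$ and the right side is continuous in the parameters, so (2) then holds at all levels. Fubini's theorem gives $D$.

Fix such a $z$ and let $\lambda_n\to\lambda$. The broken lines at $\lambda_n$ converge on $D$ to the one at $\lambda$. If an open interval around $t_j(\lambda)$ contained no threshold along a subsequence, the limit would be affine there, contrary to $\beta_{j+1}(\lambda)\neq0$. There are exactly $k$ thresholds, so $t_j(\lambda_n)\to t_j(\lambda)$ for each $j$. The slopes also converge, being difference quotients at fixed points of $D$. ∎

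**Proof of Corollary 2.2.** The signs are constant by continuity. Fix $z$ and $D$ as in Lemma A.2. In case (i), choose them so that the laws are atomless for all $x\in D$.

The image under $t_j$ of the set of levels in question is an interval. By Theorem 2.1, its intersection with $D$ is null. Since $D$ has full measure, the interval is a point. ∎

**Proof of Theorem 2.3.** Let $\mathcal D$ denote the Lipschitz functions on a compact interval whose derivatives have bounded variation. This class is closed under products, and under division by members that do not vanish. By Lemma A.1(ii), it contains $h(\cdot,x)$ and $e(\cdot,x)$.

*Necessity.* Condition (a) is Corollary 2.2(ii). Fix $z$ and $D$ as in Lemma A.2, and write $t=t_j$. Replacing $Y$ by $-Y$ turns $e(\lambda)$ into $-e(-\lambda)$, so we may assume $\sigma_j=-1$.

Near any given level we can choose fixed $x_1,\dots,x_4\in D$ such that $x_1<x_2<t(\lambda)<x_3<x_4$ and no other threshold lies in $[x_1,x_4]$. Let $L(\lambda,x)$ be the line through the values of $e$ at $x_1,x_2$, and $R(\lambda,x)$ the line through those at $x_3,x_4$. Their coefficients belong to $\mathcal D$, and
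$$L(\lambda,x)-R(\lambda,x)=c(\lambda)\{x-t(\lambda)\},\qquad c=-\beta_{j+1}>0 . \tag{6}$$
Hence $c$ and $t$ belong to $\mathcal D$ locally. Compactness of $J$ gives (b).

For (c), work near $\lambda=0$ and translate $x$ so that $t(0)=0$. Write
$$L(\lambda,x)=L(0,x)+\lambda\ell_1(\lambda,x),\qquad R(\lambda,x)=R(0,x)+\lambda\ell_2(\lambda,x).$$
Each $\ell_i(\cdot,x)$ is a linear combination of $h(\cdot,x_1),\dots,h(\cdot,x_4)$, with coefficients bounded for $x\in[x_1,x_4]$. So $|\ell_i''(\cdot,x)|\le Q$ for one finite measure $Q$. At $x=0$, (6) gives $t(\lambda)=\lambda q(\lambda)$ with $q\in\mathcal D$. By (a), $q=0$ for $\lambda\ge0$.

If $\lambda<0$ and $x\in D$ lies strictly between $0$ and $t(\lambda)$, then $x$ is on different segments at the levels $0$ and $\lambda$. Therefore
$$h(\lambda,x)=\ell_i(\lambda,x)+c(0)|x|/\lambda,$$
with $i=1$ for $x>0$ and $i=2$ for $x<0$. Near any level with $t(\lambda)\ne0$, we may fix such an $x$ with $|x|\ge|t(\lambda)|/2$. Convexity of $h(\cdot,x)$ then gives
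$$c(0)\,|t(\lambda)|\,|\lambda|^{-3}\,d\lambda\le Q(d\lambda)$$
there. These local inequalities between measures cover $\{t\neq0\}$, so $\int|q|\lambda^{-2}d\lambda<\infty$.

The function $\lambda q'-q$ vanishes for $\lambda>0$ and has derivative $\lambda q''$. Thus, for almost every $\lambda<0$,
$$\frac{|q'(\lambda)|}{|\lambda|}\le\frac{|q(\lambda)|}{\lambda^2}+\frac1{\lambda^2}\int_{[\lambda,0)}|s|\,|q''|(ds).$$
By Tonelli's theorem, the integral of the last term is at most the total mass of $|q''|$. Hence $\int|q'|/|\lambda|\,d\lambda<\infty$. Since $t''=2q'\,d\lambda+\lambda q''$, condition (c) follows.

*Sufficiency.* Extend each $t_j$ affinely to $[-1,1]$, adding no mass to $t_j''$, and put $T_j=t_j-t_j(0)$. By (a) and (c), $T_j(0)=T_j'(0)=0$. Integrating from zero and using (c) gives $T_j'=o(|\lambda|)$ and $T_j=o(\lambda^2)$. Tonelli's theorem gives
$$\int\frac{|T_j|}{|\lambda|^3}\,d\lambda\le\int\frac{|T_j'|}{\lambda^2}\,d\lambda\le\int\frac{|T_j''|(d\lambda)}{|\lambda|}<\infty .$$

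Put $v_{j,x}(\lambda)=\{x-t_j(\lambda)\}_+-\{x-t_j(0)\}_+$. Then $|v_{j,x}|\le|T_j|$, and $|v_{j,x}'|\le|T_j'|$ almost everywhere. Also $v_{j,x}''\ge-|T_j''|$: adding a function with second derivative $|T_j''|$ turns $v_{j,x}$ into a maximum of two convex functions.

Let $p_x=\sum_jv_{j,x}/|\lambda|$, with $p_x(0)=0$. These functions and their derivatives are bounded uniformly in $x$, and tend to zero at $\lambda=0$. Away from zero,
$$p_x''\ge-\sum_j\Big\{\frac{|T_j''|}{|\lambda|}+\frac{2|T_j'|}{\lambda^2}\,d\lambda+\frac{2|T_j|}{|\lambda|^3}\,d\lambda\Big\}.$$
The sum is a finite measure that does not depend on $x$. Let $\Phi$ have this measure as its second derivative. Then $\Phi+p_x$ is convex on $[-1,1]$. Choose $K>0$ that bounds $|\Phi+p_x|$ and $|\Phi'+p_x'|$ for all $x$, and set
$$h(\lambda,x)=K(10+\lambda^2)+\Phi(\lambda)+p_x(\lambda),\qquad \mu(x)=\sum_j\sigma_j\{x-t_j(0)\}_+ .$$

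We have $h\ge9K$, $|h'|\le3K$ and $h''\ge2K\,d\lambda$. Hence $hh''\ge2(h')^2d\lambda$, so $1/h$ is concave. As $h$ is bounded, Lemma A.1(iii) supplies a conditional law with expectiles $\mu+\lambda h$. By (a), $\lambda p_x=\sum_j\sigma_jv_{j,x}$, and so
$$e(\lambda,x)=\lambda\{K(10+\lambda^2)+\Phi(\lambda)\}+\sum_j\sigma_j\{x-t_j(\lambda)\}_+ .$$
This is (2) with $\gamma=0$. ∎

**Proof of Theorem 2.4.** By reflection, take $\sigma=-1$.

*Step 1: regularity in the level.* On the convex hull of $\Lambda$, $e(\cdot,x)$ is $C$-Lipschitz by Lemma A.1(i). Moreover, $e(\lambda,x)+C\lambda^2$ is convex there. In case (i), this holds because $U'$ is $2M$-Lipschitz, so the derivative (4) is $C$-Lipschitz. In case (ii), $e-\mu$ is a maximum of functions $\alpha\lambda/(1-s\lambda)$. Their second derivatives $2\alpha s/(1-s\lambda)^3$ are at least $-2M$ for $\lambda\ge0$.

In both cases it follows that $\partial_\lambda e(\cdot,x)$ has total variation at most $C$.

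*Step 2: nearby levels.* Let $L$ and $R$ be the left and right lines of $\bar e$. On $[a,b]$ they are linear combinations, with bounded coefficients, of the values of $\bar e$ on
$$F=\{a,\ a+M^{-1},\ b-M^{-1},\ b\}.$$
Comparing $R-L=\beta_2(x-t)$ at two levels, with $x=t(\lambda')$, gives
$$|t(\lambda)-t(\lambda')|\le C(|\lambda-\lambda'|+\varepsilon). \tag{7}$$

*Step 3: second differences.* Take any $\rho>\delta+\sqrt\varepsilon$. We may assume $\rho\le1$, since otherwise the bound $C\rho$ is trivial. Let $\lambda_0=\min\Lambda$, and let $\lambda_{i+1}$ be the smallest element of $\Lambda$ that is at least $\lambda_i+\rho$, as long as one exists. The steps lie in $[\rho,2\rho]$, and every level is within $2\rho$ of this grid. By (7), it suffices to bound the variation of $t$ along the grid by $C\rho$, and we may assume that the grid has at least three points.

At an interior grid point write $\lambda_i=w_-\lambda_{i-1}+w_+\lambda_{i+1}$, where $w_-+w_+=1$ and $w_\pm\ge1/3$. Define
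$$\Delta_i\phi=w_-\phi(\lambda_{i-1})+w_+\phi(\lambda_{i+1})-\phi(\lambda_i).$$
Apply $\Delta_i$ to the identity $2\bar e=L+R+\beta_2|x-t|$ at the fixed point $x=t(\lambda_i)$. By (3) and Step 1, $\Delta_i\bar e\ge-C\rho^2$. Therefore
$$\frac1{3M}\sum_\pm|t(\lambda_{i\pm1})-t(\lambda_i)|\le\Delta_i(L+R)-2\Delta_i\bar e\le C\Big\{\rho^2+\sum_{x'\in F}|\Delta_ie(\cdot,x')|\Big\}.$$
Now $|\Delta_ie(\cdot,x')|$ is at most $C\rho$ times the variation of $\partial_\lambda e(\cdot,x')$ on $(\lambda_{i-1},\lambda_{i+1})$. There are at most $2/\rho$ indices, so summing over $i$ gives $C\rho$. Let $\rho\downarrow\delta+\sqrt\varepsilon$.

*Step 4: sharpness.* Take $[a,b]=[-1,1]$ and $\rho\le1/8$. Put $t_i=c\rho(i\rho-1/4)_+$ for a small constant $c>0$, so that $0\le t_{i+1}-t_i\le c\rho^2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$v(\lambda,x)=\sum_{i\ge0}\chi(\lambda/\rho-i)\{(x-t_{i+1})_+-(x-t_i)_+\}.$$
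This vanishes for $\lambda\le1/8$. Its $C^2$ norm in $\lambda\in[-1,1]$ is at most $Cc$, uniformly in $x$ and $\rho$.

Let $h_0$ be the function $h$ of the standard normal law. Let $\chi_1$ be a smooth cutoff equal to $1$ on $[0,1/2]$ and to $0$ beyond $3/4$. Set
$$\mu=-x_+,\qquad h=h_0-\chi_1v/\lambda .$$
By (5), $(1/h_0)''<0$. So, for a small fixed $c$, $1/h$ is positive and concave, and Lemma A.1(iii) gives laws with uniformly bounded densities.

On $[0,1/2]$ their expectiles are $\lambda h_0-x_+-v$. They equal $\lambda h_0-(x-t_i)_+$ at $\lambda=i\rho$, and are within $c\rho^2$ of this bent line for $\lambda\in[i\rho,(i+1)\rho]$. The thresholds range over at least $c\rho/8$. The same family thus shows sharpness for $(\delta,\varepsilon)=(\rho,0)$ and for $(\delta,\varepsilon)=(0,\rho^2)$. ∎

For the last proof, put $\bar\omega_\lambda=\mathrm E(\omega_\lambda\mid W)=1-\lambda U'(e(\lambda,W))$.

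**Lemma A.3.** *Under (A1)–(A3), there are a vector $S\in (L^2)^k$ and a linear space $\mathcal N\subset L^2$, all conditionally centred given $W$, with the following properties.*

*(i) For each $c\in\mathbb R^k$ and $\phi\in\mathcal N$, the function $c^\top S+\phi$ is the score of a path in the model that is differentiable in quadratic mean and has thresholds $t+\epsilon c$.*

*(ii) $\mathrm E(G_lS)=H_l$ for all $l$.*

*(iii) The closure of $\mathcal N$ is $\{\phi\in L^2:\mathrm E(\phi\mid W)=0,\ \mathrm E(\phi G_l)=0\text{ for all }l\}$.*

*Proof.* *Step 1: perturbing one law.* By (A2) and (A3), on compact sets of levels the functions $e$ and $h$ have five uniformly bounded derivatives. On such sets $h$, $e'$ and $-(1/h)''$ are bounded away from zero.

Add a small multiple of $(\dot\mu,\dot h)$ to $(\mu,h)$, where $\dot h$ is $C^3$ with compact support in $(-1,1)$. Lemma A.1(iii) gives a new law. By (5), the density of $Y-\mathrm EY$ changes only on a compact set, where it is positive and $C^1$ jointly in $y$ and the parameter. Together with (A3), this shows that any finite-dimensional family of such perturbations has continuous, uniformly bounded Fisher information. It is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

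Differentiating $h=U(\mu+\lambda h)$ and $U''=2f$ gives the score
$$\mathcal S(\dot\mu,\dot h)=-\dot\mu\,\frac{f'}f+\frac{\dot U''}{2f},\qquad\text{where }\dot U(e(\lambda))=\bar\omega_\lambda\dot h(\lambda). \tag{8}$$
For $\phi=\mathcal S(\dot\mu,\dot h)$, integration by parts gives
$$\mathrm E\{\phi\, r_\lambda(u_\lambda)\mid W\}=\bar\omega_\lambda\{\dot\mu+\lambda\dot h(\lambda)\}. \tag{9}$$

*Step 2: paths in the model.* On $J$ we have $h=\eta(\lambda)^\top V$, where $\eta=(\mathrm EVV^\top)^{-1}\mathrm E(Vh)$. Extend $\eta$ to a compactly supported $C^3$ function on $(-1,1)$.

Take a vector $\zeta_0$ and a compactly supported smooth vector function $\zeta$. Let $v$ be a finite sum of terms $I(W\in B)\chi(\lambda)$, with $B$ a box and $\chi\in C_c^\infty((-1,1)\setminus J)$. With $V_\epsilon=V(t+\epsilon c)$, set
$$\mu_\epsilon=\{\xi(0)+\epsilon\zeta_0\}^\top V_\epsilon,\qquad h_\epsilon=h+\eta^\top(V_\epsilon-V)+\epsilon\zeta^\top V_\epsilon+\epsilon v .$$
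On $J$, $\mu_\epsilon+\lambda h_\epsilon$ is linear in $V_\epsilon$, so this path lies in the model for small $\epsilon$.

For each $w$ it is a curve in a family from Step 1, with parameter $(V_\epsilon-V,\epsilon V_\epsilon,\epsilon)$. That parameter is uniformly $O(\epsilon)$, and is differentiable at zero unless $x$ equals some $t_j$. Dominated convergence gives differentiability in quadratic mean of the joint law.

The score is $c^\top S+\mathcal S(\zeta_0^\top V,\zeta^\top V+v)$, where $S$ is the vector of scores (8) produced by moving $t$ alone. Let $\mathcal N$ consist of the second terms. This proves (i). For $S$ we have $\dot\mu+\lambda\dot h=d_\lambda$ on $J$, so (9) proves (ii). Since $\mathrm E(A_l\bar\omega_{\lambda_l}V)=0$, (9) also shows that $\mathcal N$ is orthogonal to every $G_l$.

*Step 3: density of $\mathcal N$.* Let $\phi$ belong to the set in (iii). Define
$$\dot\mu=\mathrm E(Y\phi\mid W),\qquad \dot U(y)=\int|z-y|\,(\phi f+\dot\mu f')(z)\,dz,\qquad \dot h(\lambda)=\dot U(e(\lambda))/\bar\omega_\lambda.$$
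Then (8) and (9) hold for $\phi$. By (A2) and (A3), the Sobolev $H^2(J)$ norm of $\dot h(\cdot,W)$ is square integrable.

Boxes determine finite signed measures. So orthogonality to all $G_l$ implies, through (9), that $\dot\mu+\lambda\dot h(\lambda)$ is linear in $V$ for every rational $\lambda\in J$. Hence $\dot\mu=\zeta_0^\top V$ and $\dot h=\zeta^\top V$ on $J$, where $\zeta=(\mathrm EVV^\top)^{-1}\mathrm E(V\dot h)\in H^2(J)$.

Extend $\zeta$ to an $H^2$ function with compact support in $(-1,1)$, and approximate it in $H^2$ by smooth functions with a common compact support. Formula (8) shows that $\mathcal S(\zeta_0^\top V,\zeta^\top V)$ lies in the closure of $\mathcal N$. After subtracting it, we may assume that $\dot\mu=0$ and that $\dot h=0$ on $J$.

Such functions $\phi$ form a closed subspace $\mathcal N_0$. They are those that vanish for $Y\in e(J,W)$ and are conditionally orthogonal to $1$ and $Y$ on each of the two remaining half-lines. The scores $\mathcal S(0,v)$ belong to $\mathcal N_0$.

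If $\phi\in\mathcal N_0$ is orthogonal to all these scores, then, for almost every $w$, $\int\phi\,\psi''dy=0$ for every $C^2$ function $\psi$ with compact support in either open half-line. So $\phi$ is affine on each half-line. Being orthogonal to $1$ and $Y$ there, it vanishes. The scores $\mathcal S(0,v)$ are therefore dense in $\mathcal N_0$. ∎

**Proof of Theorem 2.5.** *Step 1: the bound.* Let $S^*$ be the projection of $S$ on the closed span of the $G_l$, and put $\mathcal I=\mathrm E(S^*S^{*\top})$. If $c^\top S^*=0$, then $c^\top H_l=0$ for all $l$. Taking $\lambda_l=0$ shows that $c^\top d_0$ is linear in $V$, so $c=0$. Thus $\mathcal I$ is positive definite.

By Lemma A.3, the components of $\mathcal I^{-1}S^*$ lie in the closure of the linear space of scores, and
$$\mathrm E\{\mathcal I^{-1}S^*(c^\top S+\phi)\}=c\qquad(\phi\in\mathcal N).$$
So $\mathcal I^{-1}S^*$ is the efficient influence function. The convolution theorem (van der Vaart, 1998, Theorem 25.20) gives (ii).

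By Lemma A.3(ii), the $j$th column of $\Sigma^{-1}H$ minimizes $\|S_j-q^\top G\|_2^2+|q|^2/m$ over $q\in\mathbb R^m$. Comparison with fixed finite combinations of the $G_l$ shows that the minimum tends to $\|S_j-S_j^*\|_2^2$. By Pythagoras' theorem,
$$H^\top\Sigma^{-1}G\to S^*\ \text{in }L^2,\qquad H^\top\Sigma^{-1}H=\mathrm E(H^\top\Sigma^{-1}GS^\top)\to\mathcal I. \tag{10}$$

*Step 2: expansion.* Write $\hat V=V(\hat t)$. The fit $\hat\xi(\lambda)$ solves $\mathbb P_n\hat Vr_\lambda(Y-\xi^\top\hat V)=0$. With probability tending to one, its criterion is strongly convex uniformly over $\lambda\in J$. The centred class $\{Vr_\lambda(u_\lambda):\lambda\in J\}$ is Lipschitz in $\lambda$ with a square-integrable constant, and hence is Donsker. With (A4), this yields
$$\sup_{\lambda\in J}|\hat\xi(\lambda)-\xi(\lambda)|=O_P(n^{-1/2}). \tag{11}$$

Each $A_lr_{\lambda_l}(Y-\xi^\top V(t'))$ is Lipschitz in $(\xi,t')$ near the true value, uniformly in $l$. On a ball of radius $Kn^{-1/2}$, the expected supremum of its increments under $\mathbb P_n-\mathrm E$ is $O(1/n)$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). By the density bounds in (A1) and (A2), its mean on that ball is
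$$-\mathrm E\big[A_l\bar\omega_{\lambda_l}\{V^\top(\xi-\xi(\lambda_l))+d_{\lambda_l}^\top(t'-t)\}\big]+O(1/n)=-H_l^\top(t'-t)+O(1/n).$$

Let $\hat r_l$ be $r_{\lambda_l}$ evaluated at the fitted residual. The normal equations give
$$\mathbb P_n\hat G_l=\mathbb P_nA_l\hat r_l+\pi_l^\top\mathbb P_n(V-\hat V)\hat r_l .$$
In the last term, replacing $\hat r_l$ by $r_{\lambda_l}(u_{\lambda_l})$ costs $O_P(1/n)$. The same maximal inequality then applies to the centred class $\{V-V(t')\}r_{\lambda_l}(u_{\lambda_l})$. Summing the bounds over $l\le m$, we obtain
$$\mathbb P_n\hat G=\mathbb P_nG-H(\hat t-t)+O_P(m^C/n). \tag{12}$$

By (11), estimated signs and indicators differ from the true ones only where $|u_{\lambda_l}|$ or some $|X-t_j|$ is $O_P(n^{-1/2})$. The other factors in $\hat H$ and $\hat\Sigma$ are Lipschitz in the parameters. The products $G_lG_{l'}$ have uniformly bounded moments of order $3/2$, so truncation bounds the expected errors of their sample means by $Cn^{-1/3}$. Hence
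$$\|\hat H-H\|+\|\hat\Sigma-\Sigma\|=O_P(m^Cn^{-1/3}).$$

Both $\Sigma^{-1}$ and $\hat\Sigma^{-1}$ have norm at most $m=\lceil\log n\rceil$, and $\|H\|\le C\sqrt m$. So $\hat H^\top\hat\Sigma^{-1}\hat H\to\mathcal I$ in probability. Combining (10) and (12),
$$\sqrt n(\tilde t-t)=\mathcal I^{-1}\sqrt n\,\mathbb P_nS^*+o_P(1).$$
This proves (i).

*Step 3: non-crossing.* Write $\tilde V=V(\tilde t)$, and let $\tilde u_\lambda$ be the final residuals. By (i), bound (11) also holds for $\tilde\xi$. Strong convexity makes $\tilde\xi$ Lipschitz in $\lambda$. Wherever it is differentiable, differentiating its normal equations from the right gives
$$\mathbb P_n(\tilde\omega_\lambda\tilde V\tilde V^\top)\,\tilde\xi'(\lambda)=\mathbb P_n(|\tilde u_\lambda|\tilde V).$$
Here $\tilde\omega_\lambda=1+\lambda\operatorname{sgn}\tilde u_\lambda$ for a nonzero residual, and $\tilde\omega_\lambda\in\{1\pm\lambda\}$ for a zero residual.

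We have $\tilde\omega_\lambda=\omega_\lambda$ outside a band $|u_\lambda|\le o_P(1)$, uniformly in $\lambda$. Half-spaces in $(Y,V)$ form a Vapnik–Chervonenkis class, and $f$ is locally bounded. So the two sample means converge in probability, uniformly over $J$, to $\mathrm E(\bar\omega_\lambda VV^\top)$ and $\mathrm E(hV)$.

By (4), $\bar\omega_\lambda\,\xi'(\lambda)^\top V=h$. Hence $\tilde\xi'-\xi'\to0$ in probability in the essential supremum norm on $J$. Finally, $\xi'(\lambda)^\top V=h/\bar\omega_\lambda$ is almost surely bounded below by a positive constant, and by continuity the bound holds on the whole support of $W$. With probability tending to one, therefore, $\tilde\xi'(\lambda)^\top\tilde V>0$ on that support for almost every $\lambda\in J$. Integration in $\lambda$ proves (iii). ∎
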